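\documentclass[10pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\ms}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Convergence Proof for a\\
Retrospective-Approximation Interior-Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A short proof is given of the main theorem of Curtis, Khatti, and Robinson on
  their retrospective-approximation interior-point method, which states that
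  the expected Karush-Kuhn-Tucker residuals at the outer iterates tend to zero.
  The original proof rests on three lemmas and treats the sampled residual and
  the other four residuals by separate arguments. Here, the effects of sampling
  and of perturbing the iterate are recorded exactly in two error vectors,
  which vanish in the mean-square norm. One scalar inequality then covers all
  five residuals, and no lemma is needed. The same argument gives the stronger
  conclusion of convergence in mean square.
\end{abstract}

\section{Introduction}\label{sec.introduction}

The aim of this paper is to simplify the convergence theory of an algorithm,
due to Curtis, Khatti, and Robinson~\cite{CKR}, for minimizing an expectation
subject to nonlinear equality and inequality constraints. Each outer iteration
of that algorithm replaces the objective by a sample average. It runs an
interior-point method (IPM) until each of five Karush-Kuhn-Tucker (KKT)
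residuals of the sampled problem has been reduced by a given factor, up to an
absolute tolerance. It may then move the slack variables and their multipliers
away from zero before drawing the next sample. The main theorem of~\cite{CKR},
which is the final result of \S4 in that paper, says that the five residuals of
the \emph{original} problem vanish in expectation as the samples grow and the
tolerances shrink.

The outer loop is an instance of retrospective approximation (RA); see,
e.g.,~\cite{CS}. For unconstrained problems, Newton, Bollapragada, Pasupathy,
and Yip~\cite[Theorems~1 and~2]{NBPY} prove consistency of RA under the
hypothesis that the stopping threshold vanishes. For a threshold that is
relative to the current residual, that hypothesis is essentially what has to be
proved. Berahas, Bollapragada, and Gupta~\cite[Lemma~2.2 and Theorem~2.3]{BBG}
handle a relative threshold for equality-constrained problems. They derive a
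contraction inequality for the KKT residual, expand it into a geometrically
weighted sum of all past errors, and invoke a lemma to show that this sum
vanishes. Neither of these analyses involves slack variables, complementarity,
or the perturbations mentioned above.

The only earlier proof known to us of the theorem in question is the one
in~\cite{CKR}, which extends the scheme of~\cite{BBG}. It has one lemma for the
sampling error, a second for the perturbations, and a third for geometrically
weighted sums. It then splits into two parts. The stationarity residual is
estimated conditionally on the past, using the conditional Jensen inequality,
whereas the other four residuals are estimated along each sample path. In each
part a recursion is expanded and the third lemma is applied.

\subsection{Contributions}

We prove the theorem of~\cite{CKR}, with no additional hypothesis, in about
half a page; see Theorem~\ref{th.main}. The proof uses no result
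from~\cite{CKR} and no inequalities beyond those of Minkowski and
Cauchy-Schwarz. Three changes account for the saving.
\begin{itemize}
  \item The sampled residuals in the termination test are compared directly
  with the true residuals at two consecutive outer iterates. The differences
  can be written down exactly, and sampling and perturbation occupy different
  blocks of them. This replaces the first two lemmas.
  \item Errors are measured in the mean-square norm. The variance assumption is
  already a bound in this norm, and so is any sure bound. Hence the conditional
  and the pathwise arguments become one.
  \item A constant is subtracted from the resulting recursion to make it
  homogeneous. No sum over past iterations appears, so the third lemma is not
  needed.
\end{itemize}
The conclusion improves from convergence in mean to convergence in mean square.
The proof also shows that the assumed bound on the slack variables is redundant
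in the setting of~\cite{CKR}; see Corollary~\ref{cor.slack}.

Our contribution is this simplification, and not a new mechanism for
convergence. The idea of turning the relative termination test into a
contraction for the true residual is taken from~\cite{BBG,CKR}, and the late
starting index for the complementarity residual is taken from~\cite{CKR}.
Subtracting the fixed point from an affine recursion is a textbook device; see
Polyak~\cite[\S2.2]{Polyak} and, for related results, the survey~\cite{FG}. It
is carried out in full below.

\subsection{Notation}

Let $\N := \{0,1,2,\dots\}$ and $[m] := \{1,\dots,m\}$. For vectors $s$ and
$z$, with any subscripts or accents, the matching capital letters stand for
$\diag(s)$ and $\diag(z)$. The mean-square norm of a random vector $X$ is
\[
  \ms{X} := \big(\E[\|X\|_\infty^2]\big)^{1/2} \in [0,\infty].
\]
It obeys the triangle inequality (Minkowski), and
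$\E[\|X\|_\infty] \leq \ms{X}$ (Cauchy-Schwarz).

\subsection{Organization}

We recall the problem in \S\ref{sec.problem} and the algorithm in
\S\ref{sec.algorithm}. The theorem is stated and proved in
\S\ref{sec.analysis}, and \S\ref{sec.conclusion} closes the paper.

\section{Problem Formulations}\label{sec.problem}

Written with slack variables, the problem considered in~\cite{CKR} is
\begin{equation}\label{eq.problem}
  \min_{(x,s) \in \R^n \times \R^q}\ f(x) := \E_\xi[F(x,\xi)]
  \quad \text{s.t.} \quad
  c_\Ecal(x) = 0,\ \ c_\Ical(x) + s = 0,\ \ s \geq 0,
\end{equation}
where $\xi$ is a random variable, $c_\Ecal : \R^n \to \R^p$, and
$c_\Ical : \R^n \to \R^q$. A sample
$\Scal_k = \{\xi_{k,1},\dots,\xi_{k,N_k}\}$ defines the $k$th sampled problem,
in which $f$ is replaced by
\[
  f_{\Scal_k}(x) := \frac{1}{N_k} \sum_{i \in [N_k]} F(x,\xi_{k,i}).
\]
We need only the following part of \cite[Assumptions~2.1 and~2.2]{CKR}.

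\begin{assumption}\label{ass.problem}
  Each of $f$, $c_\Ecal$, $c_\Ical$, and $f_{\Scal_k}$ for $k \in \N$ is
  continuously differentiable, and there is a constant $\kappa_{\nabla f}$ with
  $\|\nabla f(x)\|_2 \leq \kappa_{\nabla f}$ for all $x \in \R^n$.
\end{assumption}

At a primal-dual point $b = (x,s,y_\Ecal,y_\Ical,z)$, the KKT residual
of~\eqref{eq.problem} consists of five blocks:
\begin{equation}\label{eq.residual}
  r(b) =
  \begin{bmatrix} r_1(b) \\ r_2(b) \\ r_3(b) \\ r_4(b) \\ r_5(b) \end{bmatrix}
  :=
  \begin{bmatrix}
    \nabla f(x) + \nabla c_\Ecal(x) y_\Ecal + \nabla c_\Ical(x) y_\Ical \\
    y_\Ical - z \\
    c_\Ecal(x) \\
    c_\Ical(x) + s \\
    Sz
  \end{bmatrix}.
\end{equation}
A point with $s \geq 0$ and $z \geq 0$ is a KKT point exactly when $r(b) = 0$.
The residual $r_{\Scal_k}$ of the sampled problem, with blocks $r_{a,\Scal_k}$,
is given by~\eqref{eq.residual} with $\nabla f_{\Scal_k}$ in place of
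$\nabla f$.

\section{Algorithm}\label{sec.algorithm}

Algorithm~\ref{alg.ra} restates the outer loop of~\cite{CKR}. Iteration $k$
starts an inner solver at the point $b_k$, which is also written $b_{k,0}$
in~\cite{CKR}. The solver returns a point $\hat b_k$, written $b_{k,M_k}$
in~\cite{CKR}, that passes the termination test \cite[eq.~(8)]{CKR}, namely,
\begin{equation}\label{eq.test}
  \|r_{a,\Scal_k}(\hat b_k)\|_\infty
  \leq \gamma_{k,a} \|r_{a,\Scal_k}(b_k)\|_\infty + \epsilon_{k,a}
  \quad \text{for all } a \in [5].
\end{equation}
Its components $\hat s_k$ and $\hat z_k$ are then perturbed to give the next
iterate:
\begin{equation}\label{eq.update}
  b_{k+1} = \hat b_k + (0,\iota_{s,k},0,0,\iota_{z,k}),
  \quad \text{where} \quad
  \|\iota_{s,k}\|_\infty \leq \nu_{s,k}
  \ \ \text{and} \ \
  \|\iota_{z,k}\|_\infty \leq \nu_{z,k}.
\end{equation}

\begin{algorithm}[ht]
  \caption{Outer loop of the method of Curtis, Khatti, and Robinson}
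  \label{alg.ra}
  \small
  \begin{algorithmic}[1]
    \Require a point $b_0$ with $s_0 > 0$, $z_0 > 0$, and
      $c_\Ical(x_0) + s_0 \geq 0$; for all $k \in \N$ and $a \in [5]$, a sample
      size $N_k$ and tolerances $\gamma_{k,a} \in [0,1)$, $\epsilon_{k,a} > 0$,
      $\nu_{s,k} \geq 0$, and $\nu_{z,k} \geq 0$
    \For{$k = 0,1,2,\dots$}
      \State Stop if $x_k$ is infeasible and stationary for the constraint
        violation
      \State Draw a sample $\Scal_k$ of size $N_k$
      \State Run the inner solver from $b_k$ to find $\hat b_k$
        satisfying~\eqref{eq.test}
      \State Pick nonnegative vectors $\iota_{s,k}$ and $\iota_{z,k}$ and set
        $b_{k+1}$ in accordance with~\eqref{eq.update}
    \EndFor
  \end{algorithmic}
\end{algorithm}

The inner solver in~\cite{CKR} is a version of the IPM of Curtis, Schenk, and
W\"achter~\cite{CSW}. We omit its description, along with the barrier parameter
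passed from one call to the next. The main theorem concerns runs in which every
call succeeds, and it depends on the solver only through~\eqref{eq.test}.

\section{Convergence Analysis}\label{sec.analysis}

As in~\cite{CKR}, we work on the event that the algorithm produces infinitely
many outer iterates, so that \eqref{eq.test} and~\eqref{eq.update} hold for all
$k \in \N$. All expectations are taken given this event, and $\Fcal_k$ is the
$\sigma$-algebra on it generated by $\Scal_0,\dots,\Scal_{k-1}$. The inputs of
the algorithm and all constants below are deterministic. The hypothesis on the
sampling error
\[
  e_k(x) := \nabla f(x) - \nabla f_{\Scal_k}(x)
\]
is the one made in \cite[\S4]{CKR}.

\begin{assumption}\label{ass.variance}
  For some positive constants $\chi_{\nabla f}$ and $\chi$, every $k \in \N$,
  and each $j \in \{k,k+1\}$,
  \[
    \E\big[\|e_k(x_j)\|_\infty^2 \,\big|\, \Fcal_k\big]
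    \leq
    \E\left[\left.
      \frac{\chi_{\nabla f} \|\nabla f(x_j)\|_\infty^2 + \chi}{N_k}
    \,\right|\, \Fcal_k\right].
  \]
\end{assumption}

The second limit in the following result is the main theorem of~\cite{CKR}.

\begin{theorem}\label{th.main}
  Let Assumptions~\ref{ass.problem} and~\ref{ass.variance} hold, together with
  the following conditions.
  \begin{enumerate}
    \item[(i)] $N_k \to \infty$, $\nu_{s,k} \to 0$, and $\nu_{z,k} \to 0$.
    \item[(ii)] For each $a \in [5]$, one has $\epsilon_{k,a} \to 0$, and some
      $\gamma_a \in (0,1)$ satisfies $\gamma_{k,a} \leq \gamma_a$ for all $k$.
    \item[(iii)] For some constants $\kappa_s$, $\kappa_z$, and $k_0$, one has
      $\|\hat s_k\|_\infty \leq \kappa_s$ and
      $\|\hat z_k\|_\infty \leq \kappa_z$ whenever $k \geq k_0$.
  \end{enumerate}
  Then, for each $a \in [5]$,
  \[
    \lim_{k \to \infty} \E[\|r_a(b_k)\|_\infty^2] = 0
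    \quad \text{and hence} \quad
    \lim_{k \to \infty} \E[\|r_a(b_k)\|_\infty] = 0.
  \]
\end{theorem}

\begin{proof}
  By \eqref{eq.residual} and~\eqref{eq.update}, the two sampled residuals
  in~\eqref{eq.test} differ from $r(b_k)$ and $r(b_{k+1})$ by
  \[
    v_k := r(b_k) - r_{\Scal_k}(b_k) =
    \begin{bmatrix} e_k(x_k) \\ 0 \\ 0 \\ 0 \\ 0 \end{bmatrix},
    \qquad
    w_k := r(b_{k+1}) - r_{\Scal_k}(\hat b_k) =
    \begin{bmatrix}
      e_k(x_{k+1}) \\ -\iota_{z,k} \\ 0 \\ \iota_{s,k} \\
      S_{k+1} \iota_{z,k} + \hat Z_k \iota_{s,k}
    \end{bmatrix}.
  \]
  Every block $v_{k,a}$ and $w_{k,a}$ tends to zero in $L^2$. Indeed, taking
  expectations in Assumption~\ref{ass.variance} gives
  $\ms{e_k(x_j)}^2 \leq (\chi_{\nabla f}\kappa_{\nabla f}^2 + \chi)/N_k$ for
  $j \in \{k,k+1\}$; the perturbations are bounded by $\nu_{s,k}$ and
  $\nu_{z,k}$; and
  $\|w_{k,5}\|_\infty \leq (\kappa_s + \nu_{s,k})\nu_{z,k} + \kappa_z\nu_{s,k}$
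  for $k \geq k_0$.

  Fix $a \in [5]$ and put $u_k := \ms{r_a(b_k)}$. The test~\eqref{eq.test}
  gives
  \[
    \|r_a(b_{k+1}) - w_{k,a}\|_\infty
    \leq \gamma_a \|r_a(b_k) - v_{k,a}\|_\infty + \epsilon_{k,a},
  \]
  so, by the triangle inequality in $L^2$,
  \begin{equation}\label{eq.contraction}
    u_{k+1} \leq \gamma_a u_k + \delta_k,
    \quad \text{where} \quad
    \delta_k := \ms{v_{k,a}} + \ms{w_{k,a}} + \epsilon_{k,a} \to 0.
  \end{equation}
  Moreover, $u_k$ is finite for $k > k_0$. For $a \leq 4$ this follows
  from~\eqref{eq.contraction}, since $u_0$ and all $\delta_k$ are finite. For
  $a = 5$ it holds since $s_k$ and $z_k$ are bounded, by (iii)
  and~\eqref{eq.update}.

  Given $\eta > 0$, choose $K > k_0$ such that
  $\delta_k \leq (1-\gamma_a)\eta$ for all $k \geq K$. For these $k$,
  \eqref{eq.contraction} yields $u_{k+1} - \eta \leq \gamma_a (u_k - \eta)$, and
  therefore
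  \[
    u_k - \eta \leq \gamma_a^{k-K} (u_K - \eta) \to 0
    \quad \text{as } k \to \infty.
  \]
  Thus $\limsup_k u_k \leq \eta$ for every $\eta > 0$, which proves that
  $\E[\|r_a(b_k)\|_\infty] \leq u_k \to 0$.
\end{proof}

We end with a by-product. Condition (iii) was used only for the fifth block, and
half of it can be recovered from the fourth when $c_\Ical$ is bounded, as it is
under \cite[Assumption~2.1]{CKR}.

\begin{corollary}\label{cor.slack}
  If $c_\Ical$ is bounded, then Theorem~\ref{th.main} remains true with the
  bound on $\hat s_k$ deleted from (iii).
\end{corollary}

\begin{proof}
  For $a \leq 4$, the proof above shows without (iii) that the numbers
  $\ms{r_a(b_k)}$ are all finite and tend to zero. Since
  $s_k = r_4(b_k) - c_\Ical(x_k)$, it follows that
  $C := \sup_k \ms{s_k} < \infty$. For $k \geq k_0$, one then has
  \[
    \ms{w_{k,5}} \leq C\nu_{z,k} + \kappa_z \nu_{s,k} \to 0
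    \quad \text{and} \quad
    \ms{r_5(b_{k+1})} \leq C(\kappa_z + \nu_{z,k}) < \infty.
  \]
  These are the only two facts for which (iii) was needed.
\end{proof}

\section{Conclusion}\label{sec.conclusion}

We have given a short, self-contained proof of the convergence theorem of
Curtis, Khatti, and Robinson. Up to errors that vanish in mean square, their
termination test says that each true KKT residual contracts from one outer
iterate to the next, and this forces the residual to zero in mean square. Like
the original, the result is asymptotic, applies to runs with infinitely many
outer iterations, and assumes a bound on the sampling error at the point
returned by the inner solver.

\end{document}
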